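# Linearized Follow-the-Regularized-Leader Has Sublinear Regret Only on Flat Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean online convex optimization, Follow-the-Regularized-Leader (FTRL) keeps its optimal regret when the losses are linearized. On a Hadamard manifold the linearized losses are not convex, so the update may be hard to compute. We show that it fails even when computed exactly. If the curvature is nonzero anywhere in a compact convex body, linearized FTRL has regret $\Omega(T)$ for every predetermined sequence of regularizers. The hard losses are distance functions, and they change at most once. On a hyperbolic disc of diameter $D$ and curvature $\kappa$ with $|\kappa|D^2\le1$, the best regularizers achieve $\Theta(DL\sqrt T+|\kappa|D^3LT)$. With the usual regularizer, the worst-case regret on a negatively curved ball is at least $(\frac12-o(1))DLT$, however weak the curvature. The linear lower bound extends to all adaptive or randomized methods that play approximate leaders of the linearized losses.

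## 1 INTRODUCTION

Online Convex Optimization (OCO) (Hazan, 2016) is a repeated game. In round $t$ a learner commits to a point $x_t$ of a convex set $\mathcal K$ and then pays a convex loss $f_t(x_t)$. It is judged by its regret

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{Reg}_T=\max_{u\in\mathcal K}\mathrm{Reg}_T(u).$$

For $L$-Lipschitz losses on a Euclidean set of diameter $D$, three standard methods attain the optimal order $DL\sqrt T$. They are Online Gradient Descent (OGD) (Zinkevich, 2003), FTRL, and FTRL on linearized losses, also called dual averaging (Nesterov, 2009).

The first two have been carried over to Hadamard manifolds. Riemannian OGD (R-OGD) has regret $O(DL\sqrt{\zeta T})$ (Wang et al., 2023), where $\zeta=\sqrt{|\kappa|}D\coth(\sqrt{|\kappa|}D)$ and $\kappa$ bounds the curvature from below. Fukushima, Hirai, and Ito (2026) proved that this bound is tight for R-OGD, and that FTRL on the original losses (R-FTRL) has regret $O(DL\sqrt T)$. They set the third method aside because the linearized losses

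$$\tilde f_t(u)=\langle g_t,\exp_{x_t}^{-1}(u)\rangle,\qquad g_t\in\partial f_t(x_t),\tag{1}$$

need not be geodesically convex. This explains why the update is awkward, but it does not determine its regret.

**Research Question:** *Is the non-convexity of the linearized losses only a computational obstacle? Does linearized FTRL have small regret if it may use any regularizer and minimize exactly?*

One might expect a positive answer. The analysis of R-OGD bounds the regret against these very surrogates, so they are learnable. Moreover, Proposition 1 of Fukushima et al. (2026) shows that every deterministic first-order method must in effect learn them. We prove that the answer is negative unless the feasible set is flat.

### 1.1 Contributions

We call linearized FTRL *Riemannian dual averaging* (R-DA). Our first contribution is a dichotomy. On a flat convex body R-DA has regret $O(DL\sqrt T)$. On every other convex body it has linear regret for every predetermined choice of regularizers (Theorem 1).

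Our second contribution is the optimal regret of R-DA on a hyperbolic disc with $|\kappa|D^2\le1$, up to universal constants (Theorem 2).

Our third contribution is a single loss sequence that defeats every method that plays approximate leaders of (1) and can minimize a fixed distance function (Theorem 3). Under negative curvature, the regret per round approaches $L$ times the inradius of $\mathcal K$ or more, so it does not shrink with the curvature.

**Table 1:** Worst-case regret. Bold entries are new. The last column assumes $0<|\kappa|D^2\le1$. The last row is for a fixed domain as $T\to\infty$.

| Algorithm | Flat body | Non-flat body | Hyperbolic disc |
|---|---|---|---|
| R-OGD | $\Theta(DL\sqrt T)$ | $O(DL\sqrt{\zeta T})$ | $\Theta(DL\sqrt T)$ |
| R-FTRL | $\Theta(DL\sqrt T)$ | $\Theta(DL\sqrt T)$ | $\Theta(DL\sqrt T)$ |
| R-DA, best regularizers | $\Theta(DL\sqrt T)$ | $\boldsymbol{\Theta(T)}$ | $\boldsymbol{\Theta(DL\sqrt T+\lvert\kappa\rvert D^3LT)}$ |
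| R-DA, usual regularizer | $\Theta(DL\sqrt T)$ | $\boldsymbol{\Theta(T)}$ | $\boldsymbol{\ge(\frac12-o(1))DLT}$ |

Two contrasts stand out:

- Linearizing the losses is safe on a manifold, and so is following the regularized leader. Doing both is not.
- For R-OGD, curvature changes a constant factor. For R-DA, it changes the exponent of $T$.

### 1.2 Related Work

The closest work is Fukushima et al. (2026), whose Section 5 discusses the linearized update without analyzing its regret. Roux et al. (2025) obtain curvature-free regret by implicit updates, and Wang and Shi (2026) survey the area. Criscitiello (2026) and Wu et al. (2026) prove tight offline lower bounds in hyperbolic space. In these results curvature affects at most the coefficient of the Euclidean rate.

The non-convexity of (1) is well known (Criscitiello and Boumal, 2023). Kristály et al. (2016) show that convexity of all such functions forces a Hadamard manifold to be Euclidean. We need a stronger statement of this kind, because it must hold inside $\mathcal K$ and may use only surrogates that an adversary can make the learner accumulate (Lemma 1). Its proof uses the classical link between affine functions and flat factors (Innami, 1982).

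In Euclidean space, Barakat et al. (2026) prove linear regret for OGD on certain hidden-convex losses. Soleymani et al. (2026) prove it for mirror descent against deviation fields with nonzero circulation. Both arguments steer a specified update repeatedly around a loop. Our argument uses no loop and treats all regularizers at once.

Playing approximate leaders is an analogue of the mean-based property of Braverman et al. (2018). They and Deng et al. (2019) exploit mean-based learners by building up a history and then switching strategy. We borrow that pattern. In their settings the exploited learner can still have sublinear regret.

## 2 PRELIMINARIES

Let $\mathcal M$ be a smooth Hadamard manifold of dimension $n\ge2$. We abbreviate "geodesically convex" to "g-convex" and write

$$\log_x=\exp_x^{-1},\qquad \rho_u=\tfrac12d^2(\cdot,u),\qquad \ell_{x,g}(u)=\langle g,\log_xu\rangle.$$

We use the following standard facts (Sakai, 1996; Bačák, 2014).

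- **(F1)** The map $\log_x$ is a 1-Lipschitz diffeomorphism and depends smoothly on $x$. In particular, $\ell_{x,g}$ is $\|g\|$-Lipschitz.
- **(F2)** The distance between two constant-speed geodesics is a convex function of time.
- **(F3)** We have $\nabla\rho_u(x)=-\log_xu$ and $\operatorname{Hess}\rho_u\succeq I$.
- **(F4)** A point $y$ has a unique nearest point $a$ in a closed g-convex set. Every $x$ in the set satisfies $d^2(x,y)\ge d^2(a,y)+d^2(x,a)$.

A symmetric Hadamard manifold is a product of a Euclidean space and a symmetric space of noncompact type. The latter is real-analytic and has negative Ricci curvature (Helgason, 1978).

## 3 PROBLEM SETTINGS

We use the first-order model of Fukushima et al. (2026) and take the feasible set to be full-dimensional.

**Assumption 1.** *Each $f_t$ is g-convex and $L$-Lipschitz on $\mathcal K$. The learner receives $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le L$.*

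**Assumption 2.** *The set $\mathcal K\subset\mathcal M$ is compact and g-convex, with nonempty interior and diameter $D$.*

Such a set is the closure of its interior. We call it *flat* if the curvature tensor vanishes at all of its points. For a loss of the form $\omega\,d(\cdot,z)$, the feedback is its gradient, or $0$ at the point $z$.

The cumulative surrogate and the *leader gap* are

$$F_t=\sum_{i<t}\tilde f_i,\qquad \gamma_t=F_t(x_t)-\min_{\mathcal K}F_t .$$

Fix a number $\beta\ge0$ such that

$$\|\operatorname{Hess}\ell_{x,g}(u)\|\le\beta\|g\|/D\qquad(x,u\in\mathcal K,\ g\in T_x\mathcal M).\tag{2}$$

One exists by compactness. If $\mathcal K$ is flat, then $\log_x$ is a Riemannian isometry on $\mathcal K$, and we may take $\beta=0$.

## 4 ANALYSIS OF RIEMANNIAN DUAL AVERAGING

**Algorithm 1** Riemannian Dual Averaging (R-DA)

**Require:** Lower semicontinuous regularizers $\psi_1,\dots,\psi_T:\mathcal K\to\mathbb R\cup\{+\infty\}$, none identically $+\infty$.

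1. **for** $t=1$ to $T$ **do**
2. &emsp;Play $x_t\in\arg\min_{x\in\mathcal K}\{\psi_t(x)+F_t(x)\}$.
3. &emsp;Observe $g_t$ and set $F_{t+1}=F_t+\ell_{x_t,g_t}$.
4. **end for**

In this section the regularizers are fixed before the game. They may depend on $T$, $L$ and $\mathcal K$, and they need not be convex. Ties are broken by any deterministic rule that depends only on the past.

### 4.1 Regret Upper Bound for R-DA

The usual FTRL argument applies when the regularizer is strong enough to convexify the objective.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and let $p\in\mathcal K$. With $\psi_t=\frac{L}{2D}(\sqrt T+\beta T)\,d^2(\cdot,p)$, R-DA satisfies*

$$\mathrm{Reg}_T\le DL\sqrt T+\tfrac12\beta DLT.$$

*Proof.* Write $\psi=\psi_t$ and $\Psi_t=\psi+F_t$. By (2) and (F3), $\Psi_t$ is $\mu$-strongly g-convex on $\mathcal K$ with $\mu=L\sqrt T/D$. Hence, for $u\in\mathcal K$,

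$$\Psi_{t+1}(u)\ge\min_{\mathcal K}\Psi_t+\tfrac\mu2d^2(u,x_t)-L\,d(u,x_t)\ge\min_{\mathcal K}\Psi_t-\frac{L^2}{2\mu}.$$

Since $\min\Psi_1=0$, the subgradient inequality gives $\mathrm{Reg}_T(u)\le-F_{T+1}(u)\le\psi(u)+L^2T/(2\mu)$. ∎

### 4.2 Regret Lower Bound for R-DA

The linear term in Proposition 1 vanishes on flat sets. Our main result says that it cannot be removed on any other set.

**Theorem 1.** *Suppose that Assumption 2 holds and that $\mathcal K$ is not flat. There is $c>0$, depending only on $\mathcal M$ and $\mathcal K$, with the following property. For every $T$ and all regularizers $\psi_1,\dots,\psi_T$, some losses satisfying Assumption 1 force R-DA to incur*

$$\mathrm{Reg}_T\ge cDLT.$$

*Each loss is a multiple of the distance to a point, and the loss changes at most once.*

We describe the argument here and give all remaining proofs in the appendices. The central instance is

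$$f_t=\begin{cases}L\,d(\cdot,y)&(t\le\tau),\\ L\,d(\cdot,m)&(t>\tau),\end{cases}\qquad y\notin\mathcal K,\quad m\in\operatorname{int}\mathcal K.\tag{3}$$

Let $a$ be the point of $\mathcal K$ nearest to $y$, and let $r=d(m,\partial\mathcal K)$. For $x\in\mathcal K$, let $\ell_x$ denote $\ell_{x,g}$ with $g=\nabla d(\cdot,y)(x)$.

A learner with small regret spends most of the first block near $a$. The gradient does not vanish there, so $F_{\tau+1}$ is close to $L\tau\ell_a$. We call $(y,m)$ a **trap** if $\operatorname{Hess}\ell_a(m)$ has a negative eigenvalue.

**Lemma 1.** *If $\mathcal K$ is not flat, a trap exists. If, in addition, $\mathcal M$ is real-analytic or the sectional curvature is negative on $\mathcal K$, then $m$ can be chosen in any nonempty open subset of $\operatorname{int}\mathcal K$.*

A trap stores non-convexity of order $\tau$ at $m$. The next lemma shows that the second block cannot erase it. The surrogates in that block are, up to additive constants, nonnegative multiples of

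$$q_x(u)=d^2(x,m)-\langle\log_xm,\log_xu\rangle.$$

**Lemma 2.** *The following hold for every $x\in\mathcal M$.*

*(a) For $v\in T_m\mathcal M$ and $s\in[0,1]$, we have $q_x(\exp_m(sv))\ge s\,q_x(\exp_mv)$.*

*(b) We have $q_x(u)=\langle\log_mx,\log_mu\rangle-E(x,u)$, where $E$ is continuous and nonnegative.*

*(c) Let $\bar E(x)$ be the average of $E(x,\exp_mv)$ over the ball $\|v\|\le r$. If the Ricci curvature at $m$ is negative, then $\bar E(x)>0$ for $x\ne m$.*

Part (b) says that pulling the learner toward $m$ preserves any violation of midpoint convexity at $m$. Part (a) says that the accumulated pull is minimized on the boundary of $\mathcal K$. Thus the feedback that points toward $m$ keeps the leader away from it.

To quantify this, rescale so that $D=L=1$, and let $(y,m)$ be a trap. Then $\beta>0$. Choose a short eigenvector $v$ of $\operatorname{Hess}\ell_a(m)$ with negative eigenvalue, and put $u_\pm=\exp_m(\pm v)\in\mathcal K$. By continuity and (F4), there are $\theta\in(0,1]$ and $\eta>0$ such that

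$$\ell_x(m)-\frac{\ell_x(u_+)+\ell_x(u_-)}2\ge\theta\beta\quad\text{for all }x\in\mathcal K\text{ with }d(x,y)\le d(a,y)+\eta.\tag{4}$$

**Proposition 2.** *Let $D=L=1$ and assume (4). Let $x_1,\dots,x_T\in\mathcal K$ be any plays against (3) with $\mathrm{Reg}_\tau\le\theta\eta\tau/4$. For each $t>\tau$ there is a number $B_t$ such that*

$$B_t\ge\beta\tau+\sum_{\tau<i<t}\bar E(x_i),\qquad B_t\ge F_t(m)-\min_{\mathcal K}F_t,\tag{5}$$

*and*

$$\frac{d(x_t,m)}r\ge\max\Big\{\frac\theta8,\ 1-\frac{2\beta\tau}{B_t}\Big\}-\frac{\gamma_t}{B_t}.\tag{6}$$

Theorem 1 follows from a case split, analogous to the split on step sizes in Fukushima et al. (2026). Strong regularizers cause linear regret on a constant loss. Weak regularizers make $\gamma_t$ small, and then (6) applies.

### 4.3 Tight Regret Bound in the Hyperbolic Plane

Under mild curvature, Proposition 1 cannot be improved by more than a constant factor.

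**Theorem 2.** *Let $\mathcal K$ be a disc of diameter $D$ in the hyperbolic plane of curvature $\kappa$, where $|\kappa|D^2\le1$. For every $T$, R-DA satisfies*

$$\inf_{\psi_1,\dots,\psi_T}\ \sup_{f_1,\dots,f_T}\mathrm{Reg}_T=\Theta\big(DL\sqrt T+|\kappa|D^3LT\big),$$

*with universal constants.*

In this range $|\kappa|D^2=\Theta(\zeta-1)$. So R-DA can be tuned to the Euclidean rate exactly when $\zeta-1=O(T^{-1/2})$, whereas R-OGD attains that rate throughout the range.

## 5 ADAPTIVE AND RANDOMIZED REGULARIZERS

Proposition 2 concerns arbitrary sequences of plays. It therefore also applies to methods that choose their regularizers from the data.

**Theorem 3.** *Suppose that Assumption 2 holds and that $\mathcal K$ is not flat. There are points $y,m$ and constants $c,\alpha,\delta\in(0,1)$ such that, for all $T\ge1/\alpha$ and $\tau=\lceil\alpha T\rceil$, every sequence of plays against (3) satisfies*

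$$\mathrm{Reg}_\tau\le\delta DLT\ \text{ and }\ \sum_{t=1}^T\gamma_t\le\delta DLT^2\quad\Longrightarrow\quad\mathrm{Reg}_T\ge cDLT.$$

*If the sectional curvature is negative on $\mathcal K$, or $\mathcal M$ is a symmetric space of noncompact type, then $cD$ can be any positive number below the inradius of $\mathcal K$.*

The condition on the gaps is weak, since $\sum_t\gamma_t\le DLT^2/2$ for all plays. For large $T$, it holds whenever $x_t$ minimizes $\psi_t+F_t$ up to an error $o(T)$ and the oscillation of $\psi_t$ is $o(T)$, uniformly in $t$. This covers AdaGrad-type and proximal regularizers, optimistic terms and random perturbations at their usual scales.

The theorem extends to randomized methods. Suppose that the expected total gap on (3) is $o(T^2)$ and that the expected regret on the constant loss $L\,d(\cdot,y)$ is $o(T)$. By Markov's inequality, both hypotheses hold with probability tending to one. The expected regret on the oblivious sequence (3) is then at least $(c-o(1))DLT$.

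For the usual regularizer on a ball, both hypotheses can be verified.

**Corollary 1.** *Let $\mathcal M$ have negative sectional curvature, or be a symmetric Hadamard manifold other than $\mathbb R^n$. Let $\mathcal K$ be a ball with center $p$ and diameter $D$. Run R-DA with $\psi_t=\lambda_td^2(\cdot,p)$, where the weights may depend on the data and satisfy $0<\lambda_t\le\Lambda_T$ for some $\Lambda_T=o(T)$. Then its worst-case regret over instances of the form (3) is at least*

$$\big(\tfrac12-o(1)\big)DLT.$$

The corollary covers the regularizer of R-FTRL centered at $p$, and it applies to positive definite matrices of size at least two with the affine-invariant metric. A learner that ignores all feedback and stays at $p$ has regret at most $\frac12DLT$.

## 6 CONCLUSION AND DISCUSSION

The non-convexity of the Riemannian surrogates cannot be overcome by better optimization or better regularization. Linearized FTRL has sublinear regret exactly on flat convex bodies. Elsewhere, the leader of the cumulative surrogate can remain far from the minimizer of a loss that has been fixed for almost the whole game.

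The kink of the second loss plays no role. Proposition 2 holds with the same proof if that loss is replaced by $\frac L{2D}d^2(\cdot,m)$, in which case both losses are smooth on $\mathcal K$.

Two questions remain open. We have not determined the best coefficient of $T$ when $|\kappa|D^2$ is large. Also, our construction uses the boundary of $\mathcal K$ to store non-convexity, so it does not address the unconstrained problem.

# Supplementary Materials

Throughout, we rescale the metric and the losses so that $D=L=1$. This leaves $\beta$ and $|\kappa|D^2$ unchanged.

## A PROOF OF LEMMA 1

Since $\mathcal K$ is the closure of its interior, an identity between smooth tensors that holds on $\mathcal K$ may be differentiated at every point of $\mathcal K$.

**Step 1: two candidates for $y$.** Let $h_1,\dots,h_j$ be a largest family of smooth functions on $\mathcal M$ whose Hessians vanish on $\mathcal K$ and whose gradients are orthonormal there. The family may be empty. We have $j<n$, since otherwise $\mathcal K$ would carry a parallel frame and be flat.

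For $x,u\in\mathcal K$, we have $h_i(u)-h_i(x)=\langle\nabla h_i(x),\log_xu\rangle$. Hence

$$Q(x,u)=d^2(x,u)-\sum_i\big(h_i(u)-h_i(x)\big)^2$$

is the squared norm of the component of $\log_xu$ orthogonal to all $\nabla h_i(x)$. Let $(a,b)$ maximize $Q$ on $\mathcal K\times\mathcal K$. The maximum is positive because $j<n$ and $\mathcal K$ has interior points.

Let $\nu\ne0$ be the orthogonal component of $\log_ab$. The gradient of $Q(\cdot,b)$ at $a$ is $-2\nu$, so maximality gives $\langle\nu,\log_au\rangle\ge0$ for all $u\in\mathcal K$. Put $y_a=\exp_a(-\nu)$. By (F1),

$$d^2(y_a,u)\ge\|\nu+\log_au\|^2\ge\|\nu\|^2+d^2(a,u)\qquad(u\in\mathcal K).$$

Thus $y_a\notin\mathcal K$, its nearest point in $\mathcal K$ is $a$, and the corresponding surrogate is $\ell_a=\ell_{a,\nu}/\|\nu\|$. Define $y_b$ symmetrically, and set

$$\phi_a(u)=\langle\log_ab,\log_au\rangle,\qquad\phi_b(u)=\langle\log_ba,\log_bu\rangle.$$

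On $\mathcal K$, the difference $\phi_a-\ell_{a,\nu}$ is a constant plus a linear combination of the $h_i$. Therefore $(y_a,m)$ is a trap exactly when $\operatorname{Hess}\phi_a(m)$ has a negative eigenvalue. The same holds with $b$ in place of $a$.

**Step 2: one candidate works.** Suppose that both Hessians are positive semidefinite on $\operatorname{int}\mathcal K$. The function $\phi_a$ is linear along geodesics from $a$, so its Hessian form vanishes on the vector $\log_ua$. Semidefiniteness then gives

$$\operatorname{Hess}\phi_a(u)\,\log_ua=0\qquad(u\in\mathcal K).\tag{7}$$

Hence $\nabla\phi_a$ is parallel along geodesics from $a$ in $\mathcal K$, and $\|\nabla\phi_a\|=d(a,b)$ on $\mathcal K$. Consider

$$\Phi(u)=\tfrac12\|\log_au-\log_ab\|^2=\rho_a(u)-\phi_a(u)+\tfrac12d^2(a,b).$$

Since $\|\nabla\rho_a\|^2=2\rho_a$ and $\langle\nabla\rho_a,\nabla\phi_a\rangle=\phi_a$, we obtain $\|\nabla\Phi\|^2=2\Phi$ on $\mathcal K$. With $H=\operatorname{Hess}\Phi$, differentiation gives

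$$(H-I)\nabla\Phi=0.\tag{8}$$

At $b$ we have $\nabla\Phi=0$, and $H(b)$ is positive definite because $\log_a$ is a diffeomorphism. Differentiating (8) at $b$ gives $(H(b)-I)H(b)=0$, so $H(b)=I$.

Let $\sigma:[0,1]\to\mathcal K$ be a geodesic starting at $b$, and put $W(s)=\nabla\Phi(\sigma(s))-s\dot\sigma(s)$. By (8), its covariant derivative is

$$W'=(H-I)\dot\sigma=-\frac{H-I}{s}\,W.$$

The coefficient is bounded because $H$ is smooth and $H(b)=I$. Since $W(0)=0$, Grönwall's inequality gives $W\equiv0$. Thus $\Phi=\frac12\|\nabla\Phi\|^2=\rho_b$ on $\mathcal K$, that is,

$$\phi_a=\rho_a-\rho_b+\tfrac12d^2(a,b).$$

Exchanging $a$ and $b$ and adding shows that $\phi_a+\phi_b$ is constant on $\mathcal K$. Both Hessians are positive semidefinite, so both vanish.

It follows that $\ell_{a,\nu}/\|\nu\|$ has zero Hessian on $\mathcal K$. Its gradient is a unit vector orthogonal to every $\nabla h_i$ at $a$, and hence throughout $\mathcal K$. This contradicts the maximality of $j$, so a trap exists.

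**Step 3: the location of $m$.** Suppose that both Hessians are positive semidefinite on a nonempty open set $O\subset\operatorname{int}\mathcal K$. Then (7) and its analogue for $b$ hold on $O$.

If $\mathcal M$ is real-analytic, these identities extend to $\mathcal M$. Step 2 derived the constancy of $\phi_a+\phi_b$ on $\mathcal K$ from them alone. Both Hessians therefore vanish on $O$, and by analyticity they vanish everywhere. This gives the same contradiction.

Suppose instead that the sectional curvature is negative on $\mathcal K$. Choose $u\in O$ off the geodesic line through $a$ and $b$, and let $\sigma(s)=\exp_a(s\log_au)$. By (7), the field $X=\nabla\phi_a$ is parallel along $\sigma$ near $s=1$. Every Jacobi field $J$ along $\sigma$ with $J(0)=0$ satisfies

$$\langle X,J(s)\rangle=s\,\langle\log_ab,J'(0)\rangle.\tag{9}$$

Choose $J$ with $J(1)=X(u)$ and differentiate twice at $s=1$. This gives $\langle R(X,\dot\sigma)\dot\sigma,X\rangle=0$, so $X(u)$ is a multiple of $\dot\sigma(1)$.

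By (9) and the Gauss lemma, $\log_ab$ is then orthogonal to every vector orthogonal to $\log_au$. Hence $u$ lies on the line through $a$ and $b$, a contradiction. ∎

## B PROOFS OF LEMMA 2 AND PROPOSITION 2

*Proof of Lemma 2.* (a) Put $u=\exp_mv$, $u_s=\exp_m(sv)$ and $z_s=\exp_x(s\log_xu)$. By (F2), $d(u_s,z_s)\le(1-s)\,d(m,x)$. By (F1),

$$\langle\log_xm,\log_xu_s\rangle\le s\langle\log_xm,\log_xu\rangle+(1-s)\,d^2(x,m).$$

Subtracting both sides from $d^2(x,m)$ proves the claim.

(b) Let $\sigma:[0,1]\to\mathcal M$ be the geodesic from $m$ to $x$. The derivative of $\rho_u\circ\sigma$ equals $-\langle\log_mx,\log_mu\rangle$ at $0$ and $\langle\log_xm,\log_xu\rangle$ at $1$. The identity therefore holds with

$$E(x,u)=\int_0^1\Big(\operatorname{Hess}\rho_u(\dot\sigma,\dot\sigma)-\|\dot\sigma\|^2\Big)\,ds.$$

The integrand is nonnegative by (F3).

(c) Suppose that $\bar E(x)=0$, and put $\xi=\log_mx$. By continuity, the integrand vanishes at $s=0$ for every $u=\exp_mv$ with $\|v\|\le r$. The standard expansion (Pennec, 2018)

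$$\operatorname{Hess}\rho_{\exp_mv}\big|_m(\xi,\xi)=\|\xi\|^2-\tfrac13\langle R(\xi,v)v,\xi\rangle+O(\|v\|^3)$$

then gives $\langle R(\xi,v)v,\xi\rangle=0$ for all $v$. Thus $\mathrm{Ric}(\xi,\xi)=0$, which forces $x=m$. ∎

*Proof of Proposition 2.* Put $A=\beta\tau$, and define

$$N(u)=F_{\tau+1}(u)-F_{\tau+1}(m)-\langle\nabla F_{\tau+1}(m),\log_mu\rangle.$$

By (2), we have $|N(u)|\le A\,d(u,m)\le A$ on $\mathcal K$.

The regret $\mathrm{Reg}_\tau=\sum_{i\le\tau}(d(x_i,y)-d(a,y))$ is a sum of nonnegative terms. Hence at most $\theta\tau/4$ of these terms exceed $\eta$. The left side of (4) is at least $-\beta$ for every $x\in\mathcal K$, by (2). Summing over the first block gives

$$\frac{N(u_+)+N(u_-)}2\le-\Big(1-\frac\theta4\Big)\theta A+\frac\theta4A\le-\frac{\theta A}2.\tag{10}$$

For $i>\tau$, we have $g_i=-w_i\log_{x_i}m$ with $w_i=1/d(x_i,m)\ge1$. If $x_i=m$, take $w_i=1$. Consequently $F_t-F_t(m)=N+G$, where

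$$G=\langle\nabla F_{\tau+1}(m),\log_m(\cdot)\rangle+\sum_{\tau<i<t}w_i\,q_{x_i}.$$

Note that $G(m)=0$. Put $M=-\min_{\mathcal K}G\ge0$ and $B_t=A+M$. The second inequality in (5) is immediate.

For the first, average $G(\exp_mv)$ over $\|v\|\le r$. These points lie in $\mathcal K$, and terms linear in $v$ average to zero. Lemma 2(b) therefore gives $M\ge\sum_iw_i\bar E(x_i)\ge\sum_i\bar E(x_i)$.

To prove (6), we bound $N+G$ from both sides. Lemma 2(b) gives $G(u_+)+G(u_-)\le0$. We combine this with (10), and separately evaluate $N+G$ at a minimizer of $G$. This yields

$$\min_{\mathcal K}(N+G)\le-\max\{\theta A/2,\ M-A\}.\tag{11}$$

Lemma 2(a) gives $G(\exp_m(sv))\ge s\,G(\exp_mv)$ for $s\in[0,1]$. Taking $\|v\|=r$ shows that $G(x)\ge-M\,d(x,m)/r$ whenever $d(x,m)\le r$. For the other points of $\mathcal K$ this bound is trivial. Since $r\le1$, we obtain

$$(N+G)(x_t)\ge-B_t\,d(x_t,m)/r.\tag{12}$$

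The left sides of (12) and (11) differ by $\gamma_t$. Hence

$$\frac{d(x_t,m)}r\ge\frac{\max\{\theta A/2,\ M-A\}-\gamma_t}{B_t}.$$

If $M\le3A$, then $\theta A/2\ge\theta B_t/8$. Otherwise $M-A\ge B_t/2$. In both cases $(M-A)/B_t=1-2A/B_t$. This proves (6). ∎

We record how distance from $m$ turns into regret. Let $T\ge1/\alpha$ and $\tau=\lceil\alpha T\rceil$, so that $\tau\le2\alpha T$. Suppose that $d(x_t,m)\ge c'$ in all but $K\alpha T$ rounds of the second block, where $0<c'\le1$. Each round of the first block contributes at least $-1$ to $\mathrm{Reg}_T(m)$. Therefore

$$\mathrm{Reg}_T(m)\ge-\tau+c'(T-\tau-K\alpha T)\ge\big(c'-(4+K)\alpha\big)T.\tag{13}$$

## C PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* Take a trap from Lemma 1, with constants $\theta,\eta$ as in (4). Set

$$\alpha=\frac{r\theta}{160},\qquad\varepsilon=\frac{\alpha\theta}{192},\qquad\omega=\frac{\alpha\theta}{32}\min\{1,\beta\},\qquad\tau=\lceil\alpha T\rceil.$$

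If $T<1/\alpha$, choose $u\in\mathcal K$ with $d(u,x_1)\ge\frac12$. The constant loss $d(\cdot,u)$ gives regret at least $\frac12\ge\alpha T/2$. From now on, assume $T\ge1/\alpha$.

Let $\mathcal S\subset\mathcal K$ be a finite $\varepsilon$-net, and put

$$U_t=\{x\in\mathcal K:\psi_t(x)\le\min\psi_t+\omega T\}.$$

Call round $t$ *regular* if every point of $\mathcal S$ is within distance $\varepsilon$ of $U_t$. This property does not depend on the losses.

**Case 1: more than $\alpha T$ rounds are not regular.** Some $u\in\mathcal S$ satisfies $d(u,U_t)>\varepsilon$ in at least $\alpha T/|\mathcal S|$ rounds. Use the constant loss $\omega\,d(\cdot,u)$. Then $F_t$ varies by at most $\omega T$ on $\mathcal K$, so $x_t\in U_t$ in every round. The regret is at least $\omega\varepsilon\alpha T/|\mathcal S|$.

**Case 2: at most $\alpha T$ rounds are not regular.** Run the algorithm on (3). If $\mathrm{Reg}_\tau>\theta\eta\tau/4$, use the constant loss $d(\cdot,y)$ instead. The first $\tau$ plays are unchanged, and later rounds add nonnegative regret against $a$. The total is at least $\theta\eta\alpha T/4$.

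Otherwise Proposition 2 applies. Fix a regular round $t>\tau$. By (2), $\|\operatorname{Hess}F_t\|\le\beta T$ on $\mathcal K$. Moving a distance $r$ from $m$ against the gradient and using (5) gives

$$r\|\nabla F_t(m)\|-\tfrac12\beta Tr^2\le B_t.$$

We have $\alpha\le r\le1$ and $\beta T\le B_t/\alpha$. The Lipschitz constant of $F_t$ on $\mathcal K$ is therefore at most $B_t/r+2\beta T\le3B_t/\alpha$.

By regularity, some $z\in U_t$ lies within $2\varepsilon$ of a minimizer of $F_t$. Comparing the objective at $x_t$ and at $z$ yields

$$\gamma_t\le\omega T+\frac{6\varepsilon B_t}\alpha\le\frac{\theta B_t}{32}+\frac{\theta B_t}{32}.$$

By (6), $d(x_t,m)\ge r\theta/16$. Now (13) with $K=1$ gives $\mathrm{Reg}_T\ge r\theta T/32$.

The theorem follows with

$$c=\min\Big\{\frac\alpha2,\ \frac{\omega\varepsilon\alpha}{|\mathcal S|},\ \frac{\theta\eta\alpha}4,\ \frac{r\theta}{32}\Big\}.\tag{14}$$

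∎

*Proof of Theorem 2.* After rescaling, the disc has radius $\frac12$ and the curvature is $-k$, where $k=|\kappa|D^2\le1$. Put $S(s)=\sinh(\sqrt k\,s)/\sqrt k$, with $S(s)=s$ when $k=0$.

**Upper bound.** Let $\|g\|=1$, and use polar coordinates $(s,\vartheta)$ at $x$, with the angle measured from $g$. The metric is $ds^2+S^2d\vartheta^2$, and $\ell_{x,g}=s\cos\vartheta$. In the orthonormal polar frame,

$$\operatorname{Hess}\ell_{x,g}=\frac1{S^2}\begin{pmatrix}0&(sS'-S)\sin\vartheta\\(sS'-S)\sin\vartheta&(SS'-s)\cos\vartheta\end{pmatrix}.\tag{15}$$

Here

$$sS'-S=k\int_0^szS(z)\,dz,\qquad SS'-s=2k\int_0^sS(z)^2\,dz.$$

Since $z\le S(z)\le S(s)$ and $s\le1$, the norm of (15) is at most $3k$. Proposition 1 with $\beta=3k$ gives the upper bound.

**Lower bound.** The term $\Omega(\sqrt T)$ is the standard one. Draw each loss uniformly from the distances to the two ends of a diameter. The learner pays at least $\frac12$ per round in expectation, while the better end pays $T/2-\Omega(\sqrt T)$ in expectation.

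It remains to show that (14) is $\Omega(k)$ when $\beta=3k$. Work in normal coordinates at the center of the disc. There the metrics form a smooth family in $k\in[0,1]$ that is Euclidean at $k=0$. Take

$$y=(1,0),\qquad a=(\tfrac12,0),\qquad m=(0,\tfrac14),$$

so that $r=\frac14$.

The tensor $\operatorname{Hess}\ell_x(u)$ is smooth in $(k,x,u)$ and vanishes at $k=0$. Hence $k^{-1}\operatorname{Hess}\ell_x(u)$ extends continuously to $[0,1]\times\mathcal K\times\mathcal K$. By (15), its determinant at $(x,u)=(a,m)$ is

$$-\Big(\frac{\sin\vartheta}{S(s)^2}\int_0^szS(z)\,dz\Big)^2.$$

This is negative for every $k\in[0,1]$, because $m$ is not on the line through $a$ and $y$.

Consequently, each $k_0\in[0,1]$ admits a vector $v$ with $\|v\|<r$ and a constant $c_0>0$ such that

$$\frac{d^2}{dz^2}\,\ell_x(\exp_m(zv))\le-c_0k\qquad(|z|\le1)$$

for all $k$ near $k_0$ and all $x\in\mathcal K$ near $a$. The left side of (4) is then at least $c_0k/2=c_0\beta/6$. By compactness of $[0,1]$ and (F4), inequality (4) holds with $\theta$ and $\eta$ independent of $k$.

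The metrics are uniformly bi-Lipschitz on the disc, so $|\mathcal S|$ can also be bounded independently of $k$. In (14) only $\omega$ still depends on $k$, and $\omega\ge\alpha\theta k/32$. ∎

## D PROOFS OF THEOREM 3 AND COROLLARY 1

*Proof of Theorem 3.* Take a trap, with constants as in (4). For a value of $\alpha$ chosen below, put

$$\delta=\min\Big\{\frac12,\ \frac{\theta\eta\alpha}4,\ \frac{\theta\beta\alpha^2}{16}\Big\}.$$

The first hypothesis gives $\mathrm{Reg}_\tau\le\theta\eta\tau/4$, so Proposition 2 applies.

Call a round $t>\tau$ *good* if $\gamma_t\le\theta\beta\tau/16$. By the second hypothesis, at most $\alpha T$ rounds of the second block are not good. In a good round, (5) and (6) give

$$d(x_t,m)\ge r\max\Big\{\frac\theta{16},\ 1-\frac{3\beta\tau}{B_t}\Big\}.\tag{16}$$

With $\alpha=r\theta/160$, inequality (13) proves the first claim with $c=r\theta/32$.

For the second claim, let $c$ be smaller than the inradius. By Lemma 1, we can choose the trap so that $r>c$. Fix $\varepsilon>0$ with $c'=(1-\varepsilon)r>c$. Under either geometric hypothesis the Ricci curvature at $m$ is negative. Lemma 2(c) and compactness therefore give

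$$E_0=\min\{\bar E(x):x\in\mathcal K,\ d(x,m)\ge r\theta/16\}>0.$$

By (16), each good round adds at least $E_0$ to the sum in (5). After $\lceil3\beta\tau/(\varepsilon E_0)\rceil$ good rounds, we thus have $B_t\ge3\beta\tau/\varepsilon$. By (16) again, every later good round satisfies $d(x_t,m)\ge c'$.

Hence (13) applies with $K=2+6\beta/(\varepsilon E_0)$. This number does not depend on $\alpha$, so we may take $\alpha=(c'-c)/(4+K)$. ∎

*Proof of Corollary 1.* First suppose that $\mathcal M$ is negatively curved or is symmetric of noncompact type. The inradius of $\mathcal K$ is $\frac12$. Fix $c<\frac12$, and take $y,m,\alpha,\delta$ from Theorem 3. Since $\gamma_t\le\Lambda_T$, the hypothesis on the gaps holds for large $T$. It remains to bound $\mathrm{Reg}_\tau$.

Let $\sigma$ be the unit-speed ray from $p$ through $y$, so that $a=\sigma(\frac12)$. We show by induction that the plays of the first block lie on this ray. We have $x_1=p$. If $x_i=\sigma(z_i)$ with $i\le\tau$, then (F3) gives

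$$\tilde f_i(u)=\frac d{dz}\rho_u(\sigma(z))\Big|_{z=z_i}\ge z_i-\langle\dot\sigma(0),\log_pu\rangle\ge z_i-d(p,u).$$

Both inequalities are equalities when $u$ is on the ray, and the second is strict otherwise. For $2\le t\le\tau$, replacing a point $u$ off the ray by $\sigma(d(p,u))$ therefore strictly decreases $\psi_t+F_t$.

Minimizing along the ray gives $z_t=\min\{\frac12,(t-1)/(2\lambda_t)\}$. Thus $x_t=a$ whenever $1+\Lambda_T\le t\le\tau$, and $\mathrm{Reg}_\tau\le1+\Lambda_T=o(T)$. Theorem 3 gives $\mathrm{Reg}_T\ge cT$ for large $T$, and $c<\frac12$ was arbitrary.

Finally, let $\mathcal M=\mathbb R^j\times\mathcal N$, where $\mathcal N$ is a nontrivial symmetric space of noncompact type, and write $p=(0,p')$. Choose $y$ and $m$ in the slice $\{0\}\times\mathcal N$. As long as the earlier plays lie in this slice, $F_t$ does not depend on the Euclidean coordinate. The regularizer then forces that coordinate of $x_t$ to be zero. The run is therefore a run of R-DA on a ball of the same diameter in $\mathcal N$, and the previous case applies. ∎
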